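# On the accuracy and memory of per-sample book-keeping in differentially private optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-wise clipping lets differentially private (DP) training discard each group of layers as soon as back-propagation has passed it. The price is noise: to leave all gradients of norm at most one unchanged, clipping $M$ groups separately needs sensitivity $\sqrt M$. Existing clipping styles book-keep the same layers for every sample. We ask what is gained when each sample chooses its own. We show that keeping one extra group per sample, chosen at random from that sample's gradient norms, lowers the squared sensitivity from $M$ to $(1+\sqrt M)/2$. The method needs one backward pass and converges under symmetric gradient noise of unknown scale. With room for $k$ groups, we prove that the optimal sensitivity is $\Theta((M/k)^{1/4})$. Both randomness and dependence on the gradient are needed: without either one, the optimum is $\sqrt{M/k}$ up to a logarithmic factor. Among fixed schedules, ordinary group-wise clipping is exactly optimal.

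## 1 Introduction

Differentially private optimization trains a model on clipped and noised per-sample gradients $g_i$. With the clipping threshold normalized to one and batch size $B$, the update is

$$
w_{t+1}=w_t-\frac{\eta}{B}\,\mathbf G_{\rm private},\qquad 
\mathbf G_{\rm private}=\sum_i C(g_i)+\sigma\Delta\cdot\mathcal N(0,\mathbf I). \tag{1}
$$

Here $C$ is the clipping rule, $\Delta=\sup\|C\|$ is its sensitivity, and $\sigma$ is fixed by the privacy budget. All-layer clipping [1] uses $C(g)=g/\max\{1,\|g\|\}$ and has $\Delta=1$. Its factor is known only at the end of back-propagation, so a one-pass implementation book-keeps the tensors of every layer until then.

Group-wise clipping splits the gradient as $g=(g^{(1)},\dots,g^{(M)})$ and finishes each group before starting the next. Bu, Liu, Wang, Zha and Karypis [2] identified the resulting trade-off: more groups lower the peak memory but weaken the convergence guarantee. The loss is visible in (1). A unit gradient may lie entirely in any one group. Leaving all such gradients unchanged requires threshold one in every group, and hence $\Delta=\sqrt M$.

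The search in [2] ranges over partitions of the layers, with one partition shared by the whole batch. Privacy does not require this sharing, since it only constrains the norm of each sample's contribution. This suggests a question:

> *Does the accuracy-memory trade-off improve if each sample decides for itself which layers to book-keep?*

In this work we show that it improves quadratically, and no more. We compare rules that retain two properties of all-layer clipping: they are unbiased below the threshold, and their expected update never points uphill under symmetric gradient noise. We call such rules *admissible*.

**Table 1.** Smallest noise variance factor $\Delta^2$ of an admissible rule that book-keeps at most $k$ of the $M$ groups at a time, $1\le k\le M$.

| How the book-kept groups are chosen | Smallest $\Delta^2$ |
|---|---|
| fixed in advance | exactly $\lceil M/(k+1)\rceil$ |
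| from the sample's gradient, by a deterministic rule | $\Theta(M/k)$ |
| at random, independently of the gradient | $M/k$, up to a logarithmic factor |
| at random, depending on the sample's gradient | $\Theta(\sqrt{M/k})$ |

### 1.1 Contributions

1. **[A new clipping style]** We introduce *reservoir clipping*, which adds one slot per sample to any grouping and has $\Delta^2\le(1+\sqrt M)/2$ (Theorem 1).
2. **[Convergence guarantee]** Its automatic form converges at rate $O(T^{-1/4})$. The factor $M^{1/4}$ in the bound of [2] becomes $M^{1/8}$ (Theorem 2).
3. **[Lower bounds]** We prove all rows of Table 1 (Theorem 3). We also determine how much a known bound on the gradient norms helps (Theorem 4).
4. **[Peak memory frontier]** For identical layers, we find the optimal order of $\Delta^2$ when freed activations can be reused. If activations and output gradients have equal size, then with one layer of memory beyond layer-wise clipping, deterministic rules need $\Theta(\log M)$ while per-sample sampling achieves $2$ (Theorem 5).

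### 1.2 Related works

Layer-wise clipping was introduced in [3]. It was scaled to large models in [4], with adaptive thresholds and per-device groups. The closest work to ours is [2], which studies general groupings using the Book-Keeping (BK) algorithm [5] and automatic (AUTO) clipping [6]. All these styles use a fixed schedule. The role of symmetric gradient noise in the convergence of clipping was identified in [7] and used in [2, 6].

Another line of work saves memory through extra passes. Fast and ghost clipping [8, 9] use a second backward pass. Randomized norm estimation uses extra forward passes [10] or two backward passes [11]. There the randomness serves to approximate a norm. We use exact norms and a single pass, and randomize which tensors stay in memory.

Our construction combines three known tools: unequal-probability reservoir sampling [12], unbiased gradient sparsification [13], and the splitting of an $\ell_2$ vector into an $\ell_\infty$ part and an $\ell_1$ part, which is standard in interpolation theory. Causal monotone maps are studied in control theory as incrementally passive systems [14]. Appendix A.3 borrows the storage-function technique of that field.

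## 2 Preliminaries

### 2.1 Differential privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ differing by the addition or removal of one sample.

We allow the clipping rule to use an unreleased seed $\omega$, drawn independently for every sample and iteration, and we set
$$\Delta=\sup_{g,\omega}\|C(g;\omega)\|<\infty .$$
Conditionally on all seeds, (1) is the usual Gaussian mechanism on per-sample vectors of norm at most $\Delta$. Averaging over seeds preserves the DP inequality. Hence the standard accounting for DP-SGD, including subsampling, applies with the same $\sigma$. Any upper bound on $\Delta$ may be used in its place.

### 2.2 Back-propagation

We number the groups in the order in which back-propagation reaches them, and write $a_m=\|g^{(m)}\|$. Step $l$ reveals $a_l$. A group is *pending* until its clipping factor is final, and the tensors of a pending group must be book-kept.

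**Definition 2.1.** A *clipping rule* is a map
$$C(g;\omega)=(c_1g^{(1)},\dots,c_Mg^{(M)}),$$
where the factors $c_m\ge0$ are measurable functions of $\omega,a_1,\dots,a_M$. It *uses $k$ slots* if there are pending sets $P_l\subseteq P_{l-1}\cup\{l\}$, with $P_0=P_M=\emptyset$ and $|P_l|\le k$, such that $\omega,a_1,\dots,a_l$ determine both $P_l$ and every $c_m$ with $m\le l$ and $m\notin P_l$.

A rule has a *fixed schedule* if the sets $P_l$ are constant. It is *oblivious* if they depend only on $\omega$. It is *deterministic* if it has no seed.

Group-wise clipping uses zero slots, and merging every $k+1$ consecutive groups uses $k$. We do not charge for stored scalars, and we allow factors larger than one.

### 2.3 Clipping thresholds

Let $\bar C(g)=\mathbb E_\omega C(g;\omega)$. This map is odd, and its $m$-th block vanishes whenever $g^{(m)}=0$.

**Definition 2.2.** A rule is *admissible* if it is

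- *unbiased below the threshold*: $\bar C(g)=g$ whenever $\|g\|\le1$;
- *monotone*: $\langle x-x',\bar C(x)-\bar C(x')\rangle\ge0$ for all $x,x'$.

The first property fixes the scale and implies $\Delta\ge1$. A general threshold $R$ corresponds to $R\,C(g/R)$.

To interpret the second, let $g=\mu+z$ with $z$ symmetric about zero. Then
$$
\mathbb E\langle\mu,\bar C(\mu+z)\rangle=\tfrac12\,\mathbb E\langle\mu,\bar C(z+\mu)-\bar C(z-\mu)\rangle. \tag{2}
$$
Considering two-point noise, we see that (2) is always nonnegative exactly when the rule is monotone.

Euclidean projections onto closed convex sets are monotone. Thus all-layer clipping is admissible, and so is group-wise clipping with unit thresholds.

## 3 Algorithm for reservoir clipping

In this section we add one slot to the group-wise BK algorithm. Each group is clipped immediately at a small threshold $\lambda$. The parts that were clipped off then compete for the slot, and the survivor represents all of them. We set
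$$
\lambda=\frac1{2M^{1/4}},\qquad \Lambda=\frac1{4\lambda}=\frac{M^{1/4}}2,
$$
and read $0/0$ as $0$.

---

**Algorithm 1.** Reservoir clipping of one sample. The slot starts empty.

For $l=1,\dots,M$:

1. Back-propagate through group $l$ and compute $a_l$.
2. Add $\min\{a_l,\lambda\}\,g^{(l)}/a_l$ to the batch gradient.
3. Let $\tau_l$ be the least $\tau\ge0$ with $\sum_{m\le l}(a_m-\lambda-\tau)_+\le\Lambda$. Put $p_{m,l}=(a_m-\lambda-\tau_l)_+/\Lambda$ for $m\le l$.
4. If the slot holds group $m$, keep it with probability $p_{m,l}/p_{m,l-1}$. Otherwise empty the slot.
5. If the slot is now empty, store group $l$ with probability $p_{l,l}/(1-\sum_{m<l}p_{m,l})$.
6. Delete the tensors of group $l$ unless it was stored.

Finally, if the slot holds group $m$, add $\Lambda g^{(m)}/a_m$ to the batch gradient.

---

**Theorem 1.** *Reservoir clipping uses one slot, is admissible, and satisfies*
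$$\Delta^2\le\frac{1+\sqrt M}{2}.$$
*Its mean $\bar C$ is the Euclidean projection onto the convex set*
$$
K=\Big\{y:\ \sum_m(\|y^{(m)}\|-\lambda)_+\le\Lambda\Big\},
$$
*which contains the unit ball.*

*Proof.* A group that is deleted never returns, so only the group in the slot is pending.

We first show by induction that after step $l$ the slot holds $m$ with probability $p_{m,l}$. Since $\tau_l$ is nondecreasing, $p_{m,l}\le p_{m,l-1}$. So Line 4 is well defined and gives the correct probabilities for $m<l$. The slot is then empty with probability $1-\sum_{m<l}p_{m,l}\ge p_{l,l}$. So Line 5 is well defined and gives the correct probability for $m=l$.

Consequently $y=\bar C(g)$ has blocks in the directions of $g^{(m)}$, with lengths
$$\|y^{(m)}\|=\min\{a_m,\lambda\}+(a_m-\lambda-\tau_M)_+ .$$
Let $\Phi(v)=\sum_m(\|v^{(m)}\|-\lambda)_+$. Minimizing block by block shows that $y$ minimizes $\frac12\|v-g\|^2+\tau_M\Phi(v)$ over $v$. Also $\Phi(y)\le\Lambda$, with equality if $\tau_M>0$. Hence $\|y-g\|\le\|v-g\|$ for every $v\in K$. Thus $\bar C$ is the projection onto $K$, and it is monotone.

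The inequality $(a-2\lambda)^2\ge0$ gives $(a-\lambda)_+\le\Lambda a^2$. Therefore $\Phi(g)\le\Lambda\|g\|^2$. So $K$ contains the unit ball, and the rule is unbiased there.

Finally, every output block has norm at most $\lambda$, except for at most one block of norm at most $\lambda+\Lambda$. This gives
$$
\Delta^2\le M\lambda^2+2\lambda\Lambda+\Lambda^2=\frac{\sqrt M}4+\frac12+\frac{\sqrt M}4 .\qquad\square
$$

For example, the ViT-large model in [2] has $M=147$ layers. Admissible layer-wise clipping has $\Delta\approx12.1$. Spending one slot on merging adjacent layers gives $\Delta\approx8.6$. Spending it on the reservoir gives $\Delta<2.6$.

Beyond group-wise clipping, each sample needs $O(M)$ stored scalars, their updates, and one parameter-gradient product for a single group. Since $K$ contains the unit ball, we also have $\|\bar C(g)-g\|\le(\|g\|-1)_+$. On every gradient, the bias is therefore at most that of all-layer clipping.

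**Corollary 3.1.** *With $k\ge1$ slots, there is an admissible rule with $\Delta^2\le\frac12\big(1+\sqrt{\lceil 2M/k\rceil}\big)$.*

*Proof.* Merge every $s=\lceil k/2\rceil$ consecutive groups and apply Theorem 1. At most $s$ original groups are in the reservoir, and at most $s-1$ are in an unfinished merged group. Their total is at most $2s-1\le k$. $\square$

## 4 Convergence of DP-SGD with reservoir clipping

In this section we show that the sensitivity controls the convergence guarantee of every admissible rule. Let $L$ be the loss on $\mathbb R^d$ and $L_0=L(w_0)$.

**Assumption 4.1 (Lower bound of loss).** $L\ge L_*$ for a constant $L_*<L_0$.

**Assumption 4.2 (Smoothness).** For some $\mathcal L>0$ and all $v,w$,
$$L(v)\le L(w)+\langle\nabla L(w),v-w\rangle+\tfrac{\mathcal L}{2}\|v-w\|^2 .$$

**Assumption 4.3 (Gradient noise).** Given the past, the per-sample gradients are independent copies of $\nabla L(w_t)+z$, where $z$ and $-z$ have the same law and $\mathbb E\|z\|\le\xi$.

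These are the assumptions of [2] for all-layer clipping, with a first moment in place of a second. For $M$ groups, [2] needs symmetry only within each group, but it bounds each group's variance by $\xi^2/M$. We allow the noise to be spread over the groups in any way.

The *automatic form* of a rule is $C(g/r;\omega)$, where each sample draws an independent threshold $r>0$ with density $2\gamma r/(r+\gamma)^3$. Here $\gamma>0$ is any constant, such as $0.01$. This leaves the sensitivity and the number of slots unchanged. Direct integration gives
$$
\mathbb P(r<a)=\frac{a^2}{(a+\gamma)^2},\qquad 
\mathbb E\big[r^{-1}\mathbf 1\{r\ge a\}\big]=\frac{\gamma}{(a+\gamma)^2}. \tag{3}
$$
In particular, the automatic form of all-layer clipping has mean $g/(\|g\|+\gamma)$, which is AUTO clipping [6].

### 4.1 Effect of sensitivity on the convergence

**Theorem 2.** *Under Assumptions 4.1–4.3, run (1) with the automatic form of an admissible rule. Put*
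$$
V=1+\frac{\sigma^2d}{B^2},\qquad 
\eta=\sqrt{\frac{2(L_0-L_*)}{\mathcal L\Delta^2VT}},\qquad 
\mathcal E_T=\sqrt{\frac{2(L_0-L_*)\mathcal LV}{T}} .
$$
*Let $t$ be uniform on $\{0,\dots,T-1\}$ and $\varrho\in(0,1)$. With probability at least $1-\varrho$,*
$$
\|\nabla L(w_t)\|\le(\xi+\gamma)\left(\sqrt{\frac{\Delta\,\mathcal E_T}{\gamma\varrho}}+\frac{\Delta\,\mathcal E_T}{\gamma\varrho}\right).
$$

The proof is in Appendix A.1. For fixed $\gamma$ and $\varrho$, the leading term in [2, Theorem 1] has order
$$(\xi+\gamma\sqrt M)\,M^{1/4}\,\mathcal E_T^{1/2}.$$
Reservoir clipping has $\Delta\le M^{1/4}$, so its leading term has order
$$(\xi+\gamma)\,M^{1/8}\,\mathcal E_T^{1/2}.$$
Neither the rule nor the learning rate uses $\xi$. At fixed $\sigma$, the number of iterations required by Theorem 2 is proportional to $\Delta^2$, the quantity in Table 1.

### 4.2 Convergence under symmetric noise requires monotonicity

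One might hope to reduce the sensitivity by dropping monotonicity. This would forfeit the conclusion of Theorem 2, even for convex losses.

**Proposition 4.4.** *Suppose a rule is not monotone on the ball of radius $\kappa$, and fix $B$ and $\sigma$. There is a convex problem satisfying Assumptions 4.1–4.3, with per-sample gradients of norm at most $\kappa$, and there are constants $b,c>0$, such that for every $\eta>0$ the iterates (1) satisfy*
$$\mathbb P\big(\|\nabla L(w_t)\|=b\text{ for all }t\big)\ge1-e^{-c/\eta}.$$

*Proof.* Let $x,x'$ in the ball violate monotonicity. Put $\mu=(x-x')/2$ and $z=(x+x')/2$. Let $L(w)=H(\langle\mu,w\rangle)$, where $H$ is the Huber function with $H'(s)=\max\{-1,\min\{s,1\}\}$. The per-sample losses are $L(w)\pm\langle z,w\rangle$, with equally likely signs. Their gradients lie on the segments $[x',x]$ and $[-x,-x']$, hence in the ball.

Start at $\langle\mu,w_0\rangle=2$. While $\langle\mu,w_t\rangle\ge1$, the true gradient is $\mu$, and $\langle\mu,w_t\rangle$ is a random walk with increments $\eta Y_t$. The $Y_t$ are i.i.d. and sub-Gaussian, and their law does not depend on $\eta$. Their mean is positive by (2). Thus $\mathbb Ee^{-cY_t}\le1$ for some $c>0$. By the maximal inequality for nonnegative supermartingales, the walk ever falls below $1$ with probability at most $e^{-c/\eta}$. Take $b=\|\mu\|$. $\square$

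## 5 Shared vs. per-sample design of book-keeping

We now show that Corollary 3.1 has the optimal order, and that its choice of groups must be both random and gradient-dependent.

### 5.1 Lower bounds on the sensitivity

**Theorem 3.** *Consider an admissible rule with $k$ slots, where $1\le k\le M$.*

- *(a) If the schedule is fixed, then $\Delta^2\ge\lceil M/(k+1)\rceil$. This also holds for $k=0$.*
- *(b) If the rule is deterministic, then $\Delta^2\ge\frac14\lfloor M/(2k)\rfloor$.*
- *(c) If the rule is oblivious, then $\Delta^2\ge M/(56kJ)$, where $J=1+\lceil\log_2(M/k)\rceil$.*
- *(d) In all cases, $\Delta^2\ge\frac14\lfloor\sqrt{M/k}\rfloor$.*

Merging every $k+1$ consecutive groups attains (a). Together with Corollary 3.1 and $\Delta\ge1$, this proves Table 1. By (d), the sensitivity of Algorithm 1 is within a factor $\sqrt2+o(1)$ of the best possible with one slot.

The proof tests the rule on gradients whose norms grow linearly along the backward pass. Monotonicity between shifted copies of this ramp forces the outputs committed on different inputs to accumulate on a single input.

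Let $I_1<\dots<I_n$ be disjoint intervals of groups, and let $u_j$ be a unit vector supported on $I_j$. Write $Q_j$ for the pending set at the end of $I_j$ on input $u_j$. The share of the response that is still pending is
$$
\pi_j=\mathbb E\sum_{m\in Q_j}\langle u_j^{(m)},C^{(m)}(u_j;\omega)\rangle .
$$

**Lemma 5.1.** *Let $h>1$. Suppose a rule is unbiased below the threshold and monotone on the ball of radius $\big(\sum_{i=0}^{n-1}(1+hi)^2\big)^{1/2}$. Then*
$$
\sum_{j=1}^n(1-\pi_j)\le\frac h{h-1}\sqrt n\,\Delta . \tag{4}
$$
*For an admissible rule, the factor $h/(h-1)$ can be omitted.*

*Proof.* Define
$$
x_j=\sum_{i\ge j}\big(1+h(i-j)\big)u_i,\qquad 
A_j=\Big\langle\sum_{i\ge j}u_i,\bar C(x_j)\Big\rangle,\qquad 
b_j=\langle u_j,\bar C(x_j)\rangle,
$$
with $x_{n+1}=0$ and $A_{n+1}=0$. All $x_j$ lie in the stated ball.

We have $x_j-x_{j+1}=u_j+h\sum_{i>j}u_i$, and $\bar C(x_{j+1})$ vanishes on $I_j$. Monotonicity therefore gives
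$$
0\le\langle x_j-x_{j+1},\bar C(x_j)-\bar C(x_{j+1})\rangle=h(A_j-A_{j+1})-(h-1)b_j .
$$
Summing over $j$ yields $(h-1)\sum_jb_j\le hA_1\le h\sqrt n\,\Delta$.

The inputs $x_j$ and $u_j$ agree up to the end of $I_j$. Under the same seed, their outputs thus agree on $I_j\setminus Q_j$. The groups in $Q_j$ contribute nonnegatively to $b_j$, because all factors are nonnegative. Hence
$$b_j\ge\langle u_j,\bar C(u_j)\rangle-\pi_j=1-\pi_j,$$
which proves (4). For an admissible rule, let $h\to\infty$. $\square$

Call $u_j$ *flat* if $|I_j|=s$ and each of its blocks on $I_j$ has norm $s^{-1/2}$. If $u_j$ is flat and $|Q_j|\le k$, then
$$
\pi_j\le\Delta\sqrt{k/s}\quad\text{for every rule},\qquad 
\pi_j\le k/s\quad\text{for a deterministic rule}. \tag{5}
$$
The first bound is Cauchy–Schwarz. The second follows from $C(u_j)=u_j$.

*Proof of Theorem 3.* For (a), split the groups into $n=\lceil M/(k+1)\rceil$ intervals of length $k+1$, the last possibly shorter. Each interval contains a group that is not pending at its end; for the last interval, use $P_M=\emptyset$. Support $u_j$ on that group. Then $\pi_j=0$, and Lemma 5.1 gives $\Delta\ge\sqrt n$.

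For (b), take $n=\lfloor M/(2k)\rfloor$ flat vectors with $s=2k$. Then $\pi_j\le1/2$, so $\Delta\ge\sqrt n/2$.

For (d), take $n=\lfloor\sqrt{M/k}\rfloor$ flat vectors with $s=kn$. Then $\pi_j\le\Delta/\sqrt n$, so $n-\sqrt n\,\Delta\le\sqrt n\,\Delta$.

Part (c) is proved in Appendix A.2. $\square$

**Remark 5.2.** Parts (a), (c) and (d) use unbiasedness only through $\langle u,\bar C(u)\rangle\ge1$ for unit vectors $u$. After rescaling, they also cover monotone rules that shrink every gradient, as AUTO clipping does.

### 5.2 Effect of a known gradient bound

Suppose per-sample gradients are known to be at most $\kappa$ times the threshold. Then monotonicity is needed only on the ball of radius $\kappa$. This relaxation helps according to a cube-root law.

**Theorem 4.** *Let $\kappa\ge1$. Among rules with $k$ slots that are unbiased below the threshold and monotone on the ball of radius $\kappa$, the optimal sensitivity is*
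$$
\Theta\big(\min\{\kappa^{1/3},M^{1/2}\}\big)\ \text{ if }k=0,\qquad 
\Theta\big(\min\{\kappa^{1/3},(M/k)^{1/4}\}\big)\ \text{ if }1\le k\le M .
$$

All implicit constants are absolute, and the proof is in Appendix A.3. In particular, gradients of norm $O((M/k)^{3/4})$ already force the fourth-root lower bound.

## 6 Peak memory profiling

A constant number of slots is the right model when pending groups dominate the memory, for instance when per-sample gradients are instantiated. In the memory profile of [2, Fact 6.1], finished groups also free their activations, which makes room for more slots. We now account for this effect.

Take $M$ identical layers, each forming a group. Per sample, let a layer's activation have size $\alpha$ and its output gradient have size $\beta\ge\alpha$. While layer $l+1$ is processed, these tensors occupy
$$B\big[(M-l)\alpha+\beta+|P_l|(\alpha+\beta)\big].$$
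Layer-wise clipping peaks at $B(M\alpha+\beta)$. Exceeding that peak by at most $Bk(\alpha+\beta)$ is equivalent to
$$
|P_l|\le k_l:=k+\theta l\quad\text{for all }l,\qquad\text{where }\theta=\frac{\alpha}{\alpha+\beta}\le\frac12 . \tag{6}
$$

**Theorem 5.** *Let $k\ge1$, $0\le\theta\le1/2$ and $N=\sum_{l=1}^M1/k_l$. Among admissible rules satisfying (6), the optimal $\Delta^2$ is*
$$
\Theta(1+N)\ \text{ for deterministic rules},\qquad 
\Theta\big(1+\min\{\sqrt N,1/\theta\}\big)\ \text{ for general rules},
$$
*with absolute constants and $1/0=\infty$. The first order is attained by a fixed grouping. For $\theta>0$, there is a rule with $\Delta^2\le\lceil1/\theta\rceil$ whose mean is exactly all-layer clipping.*

The proof is in Appendix A.4. At $\theta=0$ we have $N=M/k$ and recover the second and fourth rows of Table 1. At $\theta=1/2$ and $k=1$ we have $N=\Theta(\log M)$. The best deterministic design then uses groups of geometrically growing size, which extends the two-group non-uniform designs of [2]. Per-sample sampling removes the remaining dependence on depth and achieves $\Delta^2\le2$.

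## 7 Discussion

Under a fixed schedule with $k$ slots, no admissible choice of clipping factors has lower sensitivity than group-wise clipping. Letting each sample draw its book-kept groups from its own gradient changes the optimal sensitivity from a square root of $M/k$ to a fourth root.

These results are worst-case statements, and we have not run experiments. When gradients are spread evenly over the layers, layer-wise clipping with thresholds $1/\sqrt M$ may already lose little. Our lower bounds concern rules that rescale whole groups in one pass, so they do not cover recomputation or compression within a group. The logarithm in Theorem 3(c) and the exact constant in Theorem 3(d) remain open.

## A Proofs

### A.1 Proof of Theorem 2

Fix $\mu,z,r$, and let $\varphi(s)=\langle\mu,\bar C((z+s\mu)/r)\rangle$. By monotonicity, $\varphi$ is nondecreasing. By unbiasedness, it equals $\langle\mu,z+s\mu\rangle/r$ whenever $\|z\|+|s|\|\mu\|\le r$. Therefore
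$$
\frac{\varphi(1)-\varphi(-1)}2\ge\frac{\|\mu\|^2}{r}\int_0^1\mathbf 1\{r\ge\|z\|+s\|\mu\|\}\,ds .
$$
Average over $r$ using (3), and over $z$ using (2). Since $a\mapsto(a+\gamma)^{-2}$ is convex and decreasing, Jensen's inequality gives
$$
\mathbb E\big\langle\mu,C((\mu+z)/r)\big\rangle
\ge\int_0^1\frac{\gamma\|\mu\|^2\,ds}{(\xi+\gamma+s\|\mu\|)^2}=\psi(\|\mu\|),
\qquad 
\psi(x)=\frac{\gamma x^2}{(\xi+\gamma)(\xi+\gamma+x)} .
$$

The conditional second moment of $\mathbf G_{\rm private}/B$ is at most $\Delta^2V$. Smoothness thus implies
$$
\mathbb EL(w_{t+1})\le\mathbb EL(w_t)-\eta\,\mathbb E\psi(\|\nabla L(w_t)\|)+\tfrac12\mathcal L\eta^2\Delta^2V .
$$
Summing over the iterations, we get for uniform $t$
$$
\mathbb E\psi(\|\nabla L(w_t)\|)\le\frac{L_0-L_*}{\eta T}+\frac{\mathcal L\eta\Delta^2V}2=\Delta\,\mathcal E_T .
$$

Put $q=\Delta\mathcal E_T/(\gamma\varrho)$ and $y=\|\nabla L(w_t)\|/(\xi+\gamma)$. By Markov's inequality, $y^2\le q(1+y)$ with probability at least $1-\varrho$. This implies $y\le\sqrt q+q$. $\square$

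### A.2 Proof of Theorem 3(c)

Let $Z_m=1+|\{l:m\in P_l\}|$. For an oblivious rule, $Z_m$ depends only on the seed and lies in $[1,M]$. The factor $c_m$ is determined by the seed and the first $m+Z_m-1$ norms.

Call $m$ *good* if $\mathbb EZ_m\le3k$. Since $\sum_m(Z_m-1)\le kM$, at least $M/2$ groups satisfy $\mathbb EZ_m\le2k+1$, and these are good.

**One step.** Let $m$ be good, let $x$ be supported on groups before $m$, and let $u$ be a unit vector in group $m$. For $h>1$, monotonicity between $x+hu$ and $u$ gives
$$\langle u,\bar C(x+hu)\rangle\ge1-\frac{\Delta\|x\|}{h-1}.$$
Choose $h$ so large that $Y=\|C^{(m)}(x+hu;\omega)\|$ has $\mathbb EY\ge1/2$.

For $0\le i<J$, put $D_i=2^ik$. Define the events $E_0=\{Z_m\le k\}$ and $E_i=\{D_{i-1}<Z_m\le D_i\}$ for $i\ge1$. They partition the probability space, and
$$\sum_iD_i\,\mathbb P(E_i)\le k+2\,\mathbb EZ_m\le7k .$$
Let $\nu=\max_i\mathbb E[Y^2\mathbf 1_{E_i}]/D_i$. Two applications of Cauchy–Schwarz give
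$$
\frac12\le\sum_i\mathbb E[Y\mathbf 1_{E_i}]\le\sum_i\sqrt{\nu D_i\,\mathbb P(E_i)}\le\sqrt{7kJ\nu}.
$$
Hence some $D\in\{D_0,\dots,D_{J-1}\}$ satisfies
$$
\mathbb E\big[Y^2\mathbf 1\{Z_m\le D\}\big]\ge\frac{D}{28kJ}. \tag{7}
$$
On the event $Z_m\le D$, the output for group $m$ is the same for every input that agrees with $x+hu$ through group $\min\{M,m+D-1\}$.

**Iteration.** Start with $x=0$ and the first good group $m$. Replace $x$ by $x+hu$, and freeze the input through group $\min\{M,m+D-1\}$. Repeat with the first good group that is not frozen, until none remains.

This constructs one deterministic input $x_*$. The intervals $[m,m+D-1]$ cover all good groups, so their lengths sum to at least $M/2$. Summing (7) gives
$$\Delta^2\ge\mathbb E\|C(x_*;\omega)\|^2\ge\frac{M}{56kJ}.\qquad\square$$

### A.3 Proof of Theorem 4

**Lower bound.** Use Lemma 5.1 with $h=2$. The squared radius there is $n(4n^2-1)/3$, which is at most $\kappa^2$ whenever
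$$n\le n_\kappa:=\max\{1,\lfloor(3\kappa^2/4)^{1/3}\rfloor\}.$$
For $k=0$, take $n=\min\{n_\kappa,M\}$ single groups. Then $\pi_j=0$, so $\Delta\ge\sqrt n/2$.

For $k\ge1$, take $n=\min\{n_\kappa,\lfloor\sqrt{M/k}\rfloor\}$ flat vectors with $s=kn$. Then (4) and (5) give $n-\sqrt n\,\Delta\le2\sqrt n\,\Delta$, so $\Delta\ge\sqrt n/3$.

**Upper bound.** Given group-wise clipping and Corollary 3.1, it suffices to construct a zero-slot rule with $\Delta=O(\kappa^{1/3})$. Let
$$
f(s)=\begin{cases}1,&0\le s\le1,\\(3s-2)^{-1/3},&1<s\le\kappa^2,\\0,&s>\kappa^2,\end{cases}
\qquad 
c_m=\int_0^1f\Big(\sum_{l<m}a_l^2+ta_m^2\Big)\,dt .
$$
This rule is the identity on the unit ball. By Jensen's inequality, every input satisfies
$$\sum_mc_m^2a_m^2\le\int_0^\infty f(s)^2\,ds=(3\kappa^2-2)^{1/3}.$$

To prove monotonicity, fix $\|x\|<\kappa$ and a direction $v$. For $t\in[m-1,m)$ put $X(t)=x^{(m)}$ and $W(t)=v^{(m)}$. Define
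$$S(t)=\int_0^t\|X\|^2,\qquad U(t)=\int_0^t\langle X,W\rangle .$$
Then $\langle v,C(x)\rangle=\int_0^Mf(S)\langle X,W\rangle\,dt$, and
$$
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\langle v,C(x+\varepsilon v)\rangle
=\int_0^M\Big(f(S)\|W\|^2+2f'(S)\,U\langle X,W\rangle\Big)dt . \tag{8}
$$
Terms containing $X$ are read as zero where $X=0$. Differentiation under the integral is valid because $f$ is Lipschitz on $[0,\kappa^2]$, and $S(t)=1$ for at most one $t$ with $X(t)\ne0$.

Define $\phi(s)=1/s$ for $0<s\le1$, and $\phi(s)=f(s)^4$ for $1<s\le\kappa^2$. This function is continuous. Since $f'=-f^4$ on the second range, the identity $(f'-\phi)^2=-f\phi'$ holds inside both ranges. Wherever $S>0$, the integrand of (8) therefore equals, almost everywhere,
$$
f(S)\Big\|W+\frac{f'(S)-\phi(S)}{f(S)}\,UX\Big\|^2+\frac d{dt}\big[\phi(S)U^2\big].
$$

Let $t_0$ be the last time with $S(t_0)=0$. Before $t_0$, the integrand is $\|W\|^2\ge0$. If $t_0<M$, Cauchy–Schwarz gives $\phi(S)U^2\le\int_{t_0}^t\|W\|^2\to0$ as $t\downarrow t_0$. The derivative term thus integrates to $\phi(S(M))U(M)^2\ge0$. So (8) is nonnegative. Integrating along segments proves monotonicity on the open ball, and continuity extends it to the closed ball. $\square$

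### A.4 Proof of Theorem 5

**Upper bounds by grouping.** Partition the layers from left to right. The interval following position $a$ has length $s=\lceil\lfloor k_a\rfloor/2\rceil$, and the last interval is truncated at $M$. These prescribed lengths are nondecreasing and satisfy
$$k_a/4\le s\le k_a,\qquad 2s-1\le k_a .$$
On such an interval $k_l\le3k_a/2$, so each complete interval contributes at least $1/6$ to $N$. There are thus $n\le6N+1$ intervals.

Using them as groups, group-wise clipping has $\Delta^2=n$, and reservoir clipping has $\Delta^2\le(1+\sqrt n)/2$. Both keep at most $2s-1\le k_a\le k_l$ layers pending, so both satisfy (6).

**Upper bound by sampling.** For $\theta>0$, split the layers into intervals $I$ of length $s=\lceil1/\theta\rceil$, the last possibly shorter. Let $A_I=\sum_{m\in I}a_m$. Keep one layer per interval, replacing the current choice by layer $l$ with probability $a_l/\sum_{m\in I,\,m\le l}a_m$. Layer $m$ then survives with probability $a_m/A_I$. At the end of the pass, output
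$$\frac{A_I}{\max\{1,\|g\|\}}\cdot\frac{g^{(m)}}{a_m}$$
for each survivor, and zero for all other layers.

The mean is $g/\max\{1,\|g\|\}$, so the rule is admissible. Since $\sum_IA_I^2\le s\|g\|^2$, we have $\Delta^2\le s$. After step $l$, at most $\lceil l/s\rceil\le1+\theta l\le k_l$ layers are pending.

**Lower bounds.** Fix $1\le p\le3/(4\theta)$. Partition the layers again, now giving length $s=\lceil4pk_a\rceil$ to the interval following position $a$. Then
$$pk_{a+s}=pk_a+p\theta s\le s .$$
So at the end of a complete interval, at most $s/p$ layers are pending. Every interval contributes at most $s/k_a\le5p$ to $N$. Hence the number $n$ of complete intervals is at least $N/(5p)-1$. We apply Lemma 5.1 and (5) to flat vectors on these intervals.

For a deterministic rule, take $p=3/2$. Then $\pi_j\le2/3$, so $\Delta^2\ge n/9$. Together with $\Delta\ge1$, this gives $\Delta^2=\Omega(1+N)$.

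For a general rule, the claim follows from $\Delta\ge1$ if $N<10$. Otherwise take $p=\min\{\sqrt{N/10},\,3/(4\theta)\}\ge1$. Then $n\ge2p-1\ge p$ and $\pi_j\le\Delta/\sqrt p$. Lemma 5.1 gives
$$1\le\frac{\Delta}{\sqrt n}+\frac{\Delta}{\sqrt p}\le\frac{2\Delta}{\sqrt p},$$
so $\Delta^2\ge p/4$. $\square$
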